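# The Statistical Price of a Pseudoinverse in Causal Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

Matrix equations identify causal effects that are out of reach of do-calculus. The intermediary criterion of Lee and Bareinboim (2021) does so with a pseudoinverse and no rank condition. We ask how many records are needed to evaluate such a formula when nothing is assumed about its singular values. For mediators with $k$ values and $n$ records per study, we show that the minimax error has order $\min\{1,\sqrt{k/(n\log k)}\}$, for all $n$ and $k$. An effect can therefore be estimated with fewer records than the matrix has rows, but the root-$n$ rate is lost as soon as $k$ grows. We first characterize the relevant formulas as linear systems with bounded primal and dual solutions. We then give polynomial-time estimators that invert no estimated matrix, and a matching lower bound. Finally, we show that the same rate is minimax for double-proxy identification with bounded bridge functions, and is achievable for every collection of marginals that identifies the end-to-end effect of a causal chain.

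## 1 Introduction

An identification formula shows that a causal effect is a function of the available distributions. It does not say how much data is needed to evaluate that function. The question is most pressing for formulas that invert a matrix of probabilities, since a small change in a matrix can change its inverse without bound. Two lines of work bear on it.

The first line produces the formulas. Proxy methods recover an effect by inverting a matrix of conditional probabilities [1, 2]. Lee and Bareinboim [3] introduced *intermediary criteria*, which need no invertibility. For the chain $X\to A\to B\to Y$ and three studies $P(X,B)$, $P(A,B)$, $P(A,Y)$, they obtain

$$P_x(y)=\mathbf P(y|A)\,\mathbf P(B|A)^{\dagger}\,\mathbf P(B|x),\tag{1}$$

although neither the first nor the last mechanism is observed. They leave estimation to future work. For the same pattern of marginals, Kivva et al. [4] recently showed that no single rational formula is valid in all positive models.

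The second line concerns sample size. For back-door adjustment on a covariate with $k\lesssim n\log n$ values, the minimax error has order $n^{-1/2}+k/(n\log n)$ [5, 6]. For functionals of inverse problems, fast rates are known under conditions that limit the effect of ill-posedness [7, 8]. Without such conditions, the best guarantee we know comes from minimax learning [9], which pays a uniform-convergence rate. For $k$-valued variables that rate is $\sqrt{k/n}$, which is vacuous when $n<k$.

Neither line determines the cost of Eq. (1). Take $n=k/\sqrt{\log k}$. Most values of $A$ and $B$ then occur in no study, and the empirical version of the matrix is mostly undefined. We show that the effect can still be estimated consistently. More precisely, the minimax error is within absolute constant factors of

$$\rho(n,k)=\min\Big\{1,\sqrt{\frac{k}{n\log k}}\Big\}.$$

Our contributions are the following.

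1. We express intermediary, chain and double-proxy formulas as *bounded systems* (Sec. 3), and estimate every such system with error $O(\rho)$ (Sec. 4). This improves on $\sqrt{k/n}$ by a factor $\sqrt{\log k}$, however large $n$ is.
2. We prove a matching lower bound for Eq. (1) (Sec. 5). Its sample complexity at small error $\varepsilon$ is thus $\Theta\big(k/(\varepsilon^2\log k)\big)$.
3. We extend the result to double proxies and to chains with arbitrary marginals (Sec. 6).

Several of our tools have precedents. Polynomial approximation and moment matching are standard in functional estimation [10, 11, 12], and the same sample complexity arises for the $L_1$ distance [13, 14]. Those functionals are sums over categories, whereas Eq. (1) couples all categories through an unknown matrix. Unbiased estimation of matrix polynomials underlies higher-order influence functions [15] and the sublinear estimators of Kong and Valiant [16]; Lu [17] studies a related problem in linear models. Sec. 4.2 starts from stochastic saddle-point iteration [18], and its analysis subtracts a linear noise process as in [19]. To our knowledge, the weights of Sec. 4.1 and the deliberately unstable, cubically damped iteration of Sec. 4.2 are new.

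## 2 Preliminaries

We write $P_x(y)$ for $P(y|do(x))$ and $M^\dagger$ for the pseudoinverse. Logarithms are natural and $k\ge2$. The letters $c$ and $C$ denote positive absolute constants that may change between lines. Note that $\rho(n,k)\ge n^{-1/2}$.

A *chain model* is a causal Bayesian network $X=V_0\to V_1\to\dots\to V_L=Y$. The treatment $X$ is a fair sign, $Y\in\{\pm1\}$, and each mediator has at most $k$ values. The mechanisms are otherwise arbitrary and unknown. The target is

$$\tau=P_{X=1}(Y=1)-P_{X=-1}(Y=1)=E[XY].$$

A *design* $\mathbb D$ is a family of variable sets, called studies. Each study supplies $n$ independent records of its variables, and different studies are independent. The minimax risk is

$$\mathcal R_{\mathbb D}(n,k)=\inf_{\hat\tau}\ \sup_{\text{models}}E|\hat\tau-\tau|.$$

The *intermediary design* is the one in Eq. (1). The *overlap graph* of $\mathbb D$ joins two variables when some study contains both.

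We use three classical facts.

- For odd $d$, the Chebyshev polynomial $T_d$ is odd, $T_d'(0)=\pm d$, and $|T_d(s)|\le\min\{1,d|s|\}$ on $[-1,1]$. Its coefficients have absolute sum at most $3^d$.
- (Bernstein) A polynomial $p$ of degree at most $d$ satisfies $|p'(0)|\le d\max_{[-1,1]}|p|$.
- (Rosenthal; [20, Thm. 2.12]) Write $E_{s-1}$ for expectation given the past. Martingale differences $D_s$ satisfy $E(\sum_s D_s)^4\le C\,E(\sum_s E_{s-1}D_s^2)^2+C\sum_s ED_s^4$.

## 3 Characterization by Bounded Systems

This section isolates the property that makes Eq. (1) estimable: the vectors on both sides of the pseudoinverse are images of bounded vectors.

**Definition 1** (Bounded System). Let $(I,J,\xi)$ be a random record with $I,J\in\{0,\dots,k\}$ and $|\xi|\le1$. For $1\le i,j\le k$, put

$$M_{ij}=E[\xi 1_{I=i,J=j}],\qquad u_j=E[\xi1_{I=0,J=j}],\qquad v_i=E[\xi1_{I=i,J=0}].$$

The record defines a *bounded system of order $k$* if $M^\top f=u$ and $Mg=v$ for some $f,g\in[-1,1]^k$. Its *value* is $\theta=f^\top Mg=u^\top M^\dagger v\in[-1,1]$.

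We regard the $k$ rows and $k$ columns as $2k$ distinct coordinates. A record *touches* row $I$ if $I\ne0$, and column $J$ if $J\neq0$. Let $r_a$ be the probability that coordinate $a$ is touched. Then $\sum_ar_a\le2$, and Cauchy–Schwarz gives, for all vectors $f'$ and $g'$,

$$|f'^\top Mg'|\le\Big(\sum_ir_if_i'^2\Big)^{1/2}\Big(\sum_jr_jg_j'^2\Big)^{1/2}.\tag{2}$$

**Intermediary Design** Choose one of the three studies uniformly and report $(0,B,X)$, $(A,B,1)$ or $(A,0,Y)$. By the Markov property, $f_a=E[X|A=a]$ and $g_b=E[Y|B=b]$ solve this system, and its value is $\tau/3$.

**Longer Chains** Any path of overlapping studies can be written as a single system.

**Lemma 1.** *If the overlap graph joins $X$ to $Y$ by a path with $p\ge2$ edges, the studies supply $n$ independent records of a bounded system of order $(p-1)k$ and value $\tau/(2p-1)$.*

*Proof.* Write the path as $X=N_0,N_1,\dots,N_p=Y$. For $2\le t\le p$, let $F_t$ be whichever of $N_{t-1}$ and $N_t$ comes first in the chain. Index rows by $(t,a)$ with $2\le t\le p$, and columns by $(t,b)$ with $1\le t<p$. The nonzero blocks are

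$$M_{(t,a),(t-1,b)}=P(F_t=a,N_{t-1}=b),\qquad M_{(t,a),(t,b)}=-P(F_t=a,N_t=b),$$

$$u_{(1,b)}=E[X1_{N_1=b}],\qquad v_{(p,a)}=E[Y1_{F_p=a}].$$

Set $f_{(t,a)}=E[X|F_t=a]$ and $g_{(t,b)}=E[Y|N_t=b]$. If $F$ precedes or equals $N$ in the chain, the Markov property gives

$$E\big[1_{F=a}E[Y|N]\big]=E[1_{F=a}Y],\qquad E\big[E[X|F]1_{N=b}\big]=E[X1_{N=b}].$$

Blocks of opposite sign therefore cancel, so $Mg=v$ and $M^\top f=u$. Also $u^\top g=E[XY]$.

Each of the $2p-1$ blocks is the expectation of a signed one-cell indicator computed from one study. Choosing a block uniformly for each record scales the system by $1/(2p-1)$. □

**Double Proxies** Fix $x$ and $y$. Let a hidden $U$ be an adjustment set for $P_x(y)$, with $Y\perp\!\!\!\perp Z\mid U,X$ and $(Z,X)\perp\!\!\!\perp W\mid U$ as in [2]. Let $Z$ and $W$ have at most $k$ values. In place of a rank condition we assume that bridge functions exist [9, 21]:

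$$E[g(W)|U]=P(y|U,x),\qquad E[f(Z)|U,x]=1/P(x|U),\qquad |f|,|g|\le\Lambda.$$

We call this a *$\Lambda$-proxy model*, where $\Lambda\ge1$.

**Lemma 2.** *In a $\Lambda$-proxy model, each record of $(X,Y,Z,W)$ supplies a record of a bounded system of order $k$ and value $P_x(y)/(3\Lambda^2)$.*

*Proof.* Report one of $(Z,W,1_{X=x})$, $(0,W,1/\Lambda)$ and $(Z,0,1_{X=x,Y=y}/\Lambda)$, chosen uniformly. Conditioning on $U$ gives

$$E[1_{Z=z,X=x}\,g(W)]=P(z,x,y),\qquad E[f(Z)1_{X=x,W=w}]=P(w),\qquad E[g(W)]=P_x(y).$$

So $f/\Lambda$ and $g/\Lambda$ solve the system, and it has the stated value. □

## 4 Estimation without Inversion

We now estimate the value of an arbitrary bounded system.

**Theorem 1.** *There is a polynomial-time estimator which, from $n$ independent records of any bounded system of order $k$, achieves $E|\hat\theta-\theta|\le C\rho(n,k)$.*

The two ranges of $n$ present different obstacles, so we treat them in turn. Outputs are always clipped to $[-1,1]$, which cannot increase the error. The proofs of Lemmas 3–6 are in the Appendix.

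### 4.1 Few Records: $n\le k\log k$

We would like to normalize $M$ by the probabilities $r_a$, but in this range they cannot be learned to constant relative accuracy. Because $f$ and $g$ are bounded, any weights of order $1/(r_a+1/k)$ will do. We choose weights that have unbiased estimators:

$$\psi(s)=\frac1{2s}\Big(1-\frac{\sin\sqrt s}{\sqrt s}\Big)=\frac12\sum_{j\ge0}\frac{(-s)^j}{(2j+3)!},\qquad \omega(r)=k\,\psi(kr).$$

For a batch size $m$, let $\kappa=k/m$. Write $(N)_j$ for the falling factorial.

**Lemma 3** (Estimable Weights). *For $r\ge0$, we have $c/(r+1/k)\le\omega(r)\le\min\{k,1/r\}$. If $N\sim\mathrm{Poi}(mr)$, then*

$$\hat\omega=\frac k2\sum_{j\ge0}\frac{(-\kappa)^j(N)_j}{(2j+3)!}$$

*has mean $\omega(r)$ and variance at most $Ce^{30\kappa}\omega(r)^3/m$.*

Let $\Omega_1$ and $\Omega_2$ be the diagonal matrices of the weights $\omega_a=\omega(r_a)$ on rows and on columns. Put

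$$S=\Omega_1^{1/2}M\Omega_2^{1/2},\qquad \tilde f=\Omega_1^{-1/2}f,\qquad\tilde g=\Omega_2^{-1/2}g.$$

By Eq. (2) and Lemma 3, $\|S\|\le1$ and $\|\tilde f\|,\|\tilde g\|\le C$ in Euclidean norm.

For odd $\ell$, let $\mu_\ell=\tilde f^\top S(S^\top S)^{(\ell-1)/2}\tilde g$, so that $\mu_1=\theta$. For odd $d$, write $T_d(s)/T_d'(0)=s-\sum_{\ell\ge3}b_\ell s^\ell$. This polynomial is bounded by $1/d$ on $[-1,1]$. The singular value decomposition of $S$ then gives

$$\Big|\theta-\sum_{\ell\ge3}b_\ell\mu_\ell\Big|\le C/d.\tag{3}$$

For $\ell\ge3$, the unknown $f$ and $g$ drop out of $\mu_\ell$. For example, $\mu_3=u^\top\Omega_2M^\top\Omega_1v$. We therefore compute

$$z_1=\hat\Omega_1\hat v,\quad z_2=\hat\Omega_2\hat M^\top z_1,\quad z_3=\hat\Omega_1\hat Mz_2,\quad\dots,\qquad\hat\mu_\ell=\hat u^\top z_{\ell-1}.$$

Every hatted factor in a product uses its own batch. The factors $\hat u,\hat v,\hat M$ are averages over $m$ records. Each $\hat\Omega$ applies Lemma 3 to the counts in a batch of $\mathrm{Poi}(m)$ records, so its diagonal entries are independent.

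**Lemma 4.** *For odd $\ell\ge3$, the estimator $\hat\mu_\ell$ is unbiased and has variance at most $C\ell e^{C\ell\kappa}/m$.*

*Proof of Theorem 1 for $n\le k\log k$.* Let $c_0$ be a small absolute constant. If $c_0\sqrt{n\log k/k}<3$, then $\rho\ge c_0/3$ and we output $0$. Otherwise, let $d$ be the largest odd integer not exceeding $c_0\sqrt{n\log k/k}$, and let $m=\lfloor n/(4d)\rfloor$. Then

$$d\le c_0\log k,\qquad m\ge \frac{n}{8d}\ge\frac k{\log k},\qquad d\kappa\le8c_0^2\log k.$$

Output $\sum_\ell b_\ell\hat\mu_\ell$, using one sequence $z_t$ and one $\hat u$ for all $\ell$. By Lemma 4, its standard deviation is at most

$$C\,3^d\sqrt d\;k^{Cc_0^2}\sqrt{\log k/k}\le Ck^{-1/4}\le C/d$$

for small $c_0$. With Eq. (3), the error is at most $C/d\le C\rho$.

The procedure needs at most $n/4$ records plus a Poisson number with mean at most $n/4$. By Chebyshev's inequality, the total exceeds $n$ with probability at most $1/n$. In that event we output $0$. □

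### 4.2 Many Records: $n>k\log k$

The degree needed in Eq. (3) can now be far larger than $\log k$, so the factor $3^d$ is unaffordable. We turn to stochastic descent–ascent for the equations $Mg=v$ and $M^\top f=u$.

The usual step size keeps the iterates bounded and yields error $\sqrt{k/n}$. We take steps larger by a factor of order $\sqrt{\log k}$. The noise may then grow like a small power of $k$, but it averages out as long as it stays spread over many coordinates. A fading cubic damping term keeps it spread.

**Normalization** Let $T=\lfloor n/2\rfloor\ge n/3$. From $T$ records compute the frequencies $\hat r_a$, and set $\pi_a=2\hat r_a+72/k$. By the Chernoff bound, some $\pi_a$ is smaller than $r_a$ with probability at most $2ke^{-9T/k}\le2ke^{-3n/k}\le2/n$. We may therefore condition on $\pi$ and assume

$$\pi_a\ge\max\{r_a,1/k\},\qquad\textstyle\sum_a\pi_a\le148.$$

In this subsection and Appendix B, inner products and norms are weighted: $\langle z,z'\rangle=\sum_a\pi_az(a)z'(a)$ and $\|z\|_p^p=\sum_a\pi_a|z(a)|^p$. In particular, $\|z\|_4^4\le k\|z\|_2^4$.

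For a large absolute constant $\lambda\ge1$, set

$$h=\frac{\log k}{4\lambda T},\qquad\eta=\sqrt{h/k},\qquad\delta_t=\lambda he^{-\lambda ht}.$$

Each of $kh$, $\lambda h$, $\eta^2T$ and $\sum_{t\ge1}\delta_t$ is at most $1$.

---

**Algorithm 1** Damped descent–ascent

The state is $z_t=(f_t,g_t)\in\mathbb R^{2k}$, with $z_0=0$. At the extra index $0$, read $f_t(0)=g_t(0)=-1$. For $t=1,\dots,T$:

1. Draw a fresh record $(I_t,J_t,\xi_t)$.
2. Let $\zeta_t$ equal $\xi_tg_{t-1}(J_t)$ at the touched row, $-\xi_tf_{t-1}(I_t)$ at the touched column, and $0$ elsewhere. Put $\Delta_t(a)=\eta\zeta_t(a)/\pi_a$.
3. Solve $z_t+\delta_tz_t^3=z_{t-1}+\Delta_t$ coordinatewise.

Return $\hat\theta=\frac1T\sum_t\xi_t1_{I_t=0,J_t\ne0}\,g_{t-1}(J_t)$.

---

Let $z^*=(f,g)$, and define $K(f',g')=(Mg',-M^\top f')/\pi$, dividing coordinatewise. The operator $K$ is skew-adjoint, and $\|K\|\le1$ by Eq. (2). Hence $\Phi=\mathrm{Id}+\eta K$ satisfies $\|\Phi\|^2\le1+\eta^2$, and $\|\Phi^t\|\le2$ for $t\le T$.

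The vectors $\epsilon_t=\Delta_t-\eta K(z_{t-1}-z^*)$ are martingale differences. We split the iterate into linearly propagated noise $w_t$ and a remainder $e_t$, and track its fourth moment:

$$w_t=\sum_{s\le t}\Phi^{t-s}\epsilon_s,\qquad e_t=z_t-z^*-w_t,\qquad q_t=2+E\|z_t\|_4^4.$$

The vector $\zeta_t$ has at most two nonzero entries, and

$$\big(E_{t-1}\zeta_t(a)^2\big)^2\le r_aE_{t-1}\zeta_t(a)^4,\qquad \textstyle\sum_aE\zeta_t(a)^4\le q_{t-1}.\tag{4}$$

**Lemma 5** (Noise). $E\|w_t\|_4^4\le C\big(h\sum_{s<t}\sqrt{q_s}\big)^2+Ch\sum_{s<t}q_s$, *with $C$ independent of $\lambda$.*

**Lemma 6** (Remainder). *For large enough $\lambda$, we have* $E\|e_T\|_2^2+\sum_{t=0}^T\delta_tq_t\le C$.

Thus the remainder stays bounded even though the noise may grow.

*Proof of Theorem 1 for $n>k\log k$.* Let $\bar g=\frac1T\sum_{t<T}g_t$ and $\phi=(f,0)$. Then $u^\top g_t-\theta=\langle\phi,K(z_t-z^*)\rangle$. Summing step 3 over $t$ gives

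$$\eta T\,(u^\top\bar g-\theta)=\langle\phi,z^*+e_T\rangle+\sum_t\delta_t\langle\phi,z_t^3\rangle+\sum_t\langle\phi_t,\epsilon_t\rangle,\tag{5}$$

where $\phi_t=(\Phi^{T-t})^*\phi-\phi$ is deterministic and $\|\phi_t\|_2\le C$.

The first two terms have expected absolute value at most $C$, by Lemma 6 and $|s|^3\le1+s^4$.

For the third term, Lemma 6 also gives

$$\bar q:=\frac1T\sum_{t<T}q_t\le \frac C{T\delta_T}\le Ck^{1/4}.$$

By Eq. (4) and Cauchy–Schwarz,

$$E\langle\phi_t,\epsilon_t\rangle^2\le2\eta^2\sum_a\phi_t(a)^2E\zeta_t(a)^2\le2\eta^2\|\phi_t\|_4^2\sqrt{q_{t-1}}\le C\eta^2\sqrt{kq_{t-1}}.$$

So the martingale in Eq. (5) has second moment at most $C\eta^2T\sqrt{k\bar q}\le Ck^{-3/8}\log k\le C$. It follows that $E|u^\top\bar g-\theta|\le C/(\eta T)\le C\rho$.

Finally, $\hat\theta-u^\top\bar g$ is an average of martingale differences. Its second moment is at most $\sqrt{\bar q}/T\le Ck^{1/8}/n\le C\rho^2$. □

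## 5 A Matching Lower Bound

We next show that Theorem 1 cannot be improved for Eq. (1). The hard models place many binary chains side by side, each resembling the example of [4].

**Block Models** Take $b\le k/2$ blocks, with parameters $s_j\in\mathbb R$ and $\alpha_j,\beta_j\in\{\pm1\}$. Put $Q=\sum_j(1+s_j^2)$ and $t_j=2s_j/(1+s_j^2)$. Draw $G$ independently of $X$, with $P(G=j)=(1+s_j^2)/Q$. Set

$$A=(G,S_A),\quad S_A=\alpha_GX,\qquad B=(G,S_B),\qquad Y=\beta_GS_B,$$

where the sign $S_B$ is drawn given $A$ with mean $\alpha_G\beta_Gt_GS_A$. Then $\tau=2\sum_js_j/Q$.

A record from any of the three studies consists of $G$ and two signs. The first sign is fair, and is independent of $G$ and the product of the two signs. Moreover,

$$P(G=j,\ \text{product}=\pm1)=\frac{(1\pm\sigma s_j)^2}{2Q},\tag{6}$$

where $\sigma$ is $\beta_j$, $\alpha_j\beta_j$ and $\alpha_j$ in the three studies, respectively. Random signs $\alpha_j,\beta_j$ will hide the first moment of $s_j$. The next lemma hides the higher odd moments while keeping $Q$ small.

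**Lemma 7.** *For odd $d$ there is a random $\gamma\in[-1,1]$ with $E\gamma=1/(3d)$, $E\gamma^2\le1/d^2$, and $E\gamma^j=0$ for odd $3\le j\le d$.*

*Proof.* By Bernstein's inequality and Hahn–Banach, some signed measure on $[-1,1]$ of total variation at most $1$ integrates every polynomial $p$ of degree at most $3d$ to $p'(0)/(3d)$. Reflect its negative part about $0$. This gives a nonnegative measure of mass at most $1$ with the same integrals of odd polynomials.

Multiply this measure by $(T_d(s)/(ds))^2$. That polynomial is even, has degree $2d-2$, equals $1$ at $0$, and is at most $\min\{1,(ds)^{-2}\}$. Place the missing mass at $0$. □

**Theorem 2.** *For the intermediary design, every estimator has $E|\hat\tau-\tau|\ge c\rho(n,k)$ in some block model.*

*Proof.* For $k<1440$, use one block with $\alpha_1=\beta_1=1$ and $t_1=\pm1/(10\sqrt n)$. The two data laws have Kullback–Leibler divergence at most $0.09$. Pinsker's inequality gives risk at least $c/\sqrt n\ge c\rho$. Now let $k\ge1440$ and $b=\lfloor k/2\rfloor$.

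*Priors.* Let $m=100n/b$, let $d$ be the least odd integer above $5\log k$, and let $R=\min\{d,\sqrt{d/(100m)}\}$. Under the first prior, the $s_j$ are independent copies of $R\gamma$. Under the second, they are independent copies of $-R\gamma$. Under both, the $\alpha_j,\beta_j$ are independent fair signs.

Put $a=R/(3d)$, so that $a\ge c\rho$. Under the first prior, $Es_j=a$ and $Es_j^2\le9a^2\le1$. Chebyshev's and Markov's inequalities give

$$P\Big(\sum_js_j<ab/2\Big)\le36/b\le0.05,\qquad P(Q>21b)\le0.05.$$

Hence $\tau\ge a/21$ with probability at least $0.9$. Likewise, $\tau\le-a/21$ with probability at least $0.9$ under the second prior.

*Indistinguishability.* Give each study $\mathrm{Poi}(mQ)$ records. The counts of the events in Eq. (6) are sufficient statistics. Given the parameters, they are independent Poisson variables with means $m(1\pm\sigma s_j)^2/2$.

Let $P_s$ be the probability mass function of the six counts of one block, averaged over $\alpha$ and $\beta$. Each entry of $P_s$ is an entire function of $s$. For complex $\nu$, the sequence $e^{-\nu}\nu^i/i!$ has $\ell_1$ norm $e^{|\nu|-\mathrm{Re}\,\nu}$. For $\nu=m(1\pm s)^2/2$, this exponent equals $m(\mathrm{Im}\,s)^2$. Therefore $\|P_s\|_1\le e^{6m|s|^2}$.

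Write $P_s=\sum_jp_js^j$. Cauchy's formula on $|s|=2R$ gives

$$\|p_j\|_1\le e^{24mR^2}(2R)^{-j}\le e^{0.24d}(2R)^{-j}.$$

Also $p_1=0$, because before averaging, the derivative at $0$ is linear in $\beta$, $\alpha\beta$ and $\alpha$, each of which has mean zero.

The two priors agree on even moments, and their odd moments of orders $3,\dots,d$ vanish. So the two laws of one block are within total variation distance $\sum_{j>d}R^j\|p_j\|_1\le e^{-0.45d}$. Blocks are independent, so the two data laws are within $be^{-0.45d}\le0.1$.

*Testing.* Since $mQ\ge100n$, all three studies have at least $n$ records except with probability at most $0.04$. Suppose $\hat\tau$ has risk at most $\varepsilon$ on block models. Apply it to the first $n$ records of each study, and guess the prior from its sign.

Under either prior, this test errs with probability at most $0.14+21\varepsilon/a$. The two error probabilities sum to at least $0.9$. Hence $\varepsilon\ge a/70$. □

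## 6 A Unifying Minimax Rate

We now combine the preceding sections. The first result follows directly from Sec. 3 and Theorems 1 and 2.

**Theorem 3** (Intermediary Criterion). *For the intermediary design and all $n\ge1$, $k\ge2$,*

$$c\,\rho(n,k)\le\mathcal R_{\mathbb D}(n,k)\le C\,\rho(n,k).$$

Uniformly consistent estimation is thus possible exactly when $k=o(n\log n)$, as for back-door adjustment. The two differ in accuracy. Adjustment keeps the root-$n$ rate up to $k\asymp\sqrt n\log n$ [5, 6], whereas Eq. (1) keeps it only for bounded $k$.

The risk of a bounded estimator is continuous in the mechanisms. So Theorem 3 is unchanged if we require strictly positive models with invertible $\mathbf P(B|A)$. Nor does the upper bound need a fair binary treatment. Replacing $X$ and $Y$ by indicators estimates $P(x,y)$, and hence estimates $P_x(y)$ with error at most $C\rho/P(x)$.

**Theorem 4** (Double Proxies). *Let $k\ge3$ and $\Lambda\ge3$. Given $n$ records of $(X,Y,Z,W)$, the minimax risk for $P_x(y)$ over $\Lambda$-proxy models lies between $c\rho(n,k)$ and $C\Lambda^2\rho(n,k)$.*

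*Proof.* The upper bound follows from Lemma 2 and Theorem 1.

For the lower bound, take a block model $(X^\circ,A,B,Y^\circ)$ with at most $k-1$ mediator values, and let $*$ be an extra symbol. Define a proxy model as follows.

- $P(X=x)=1/2$. Given $X=x$, the variable $U$ has the law of $A$. Otherwise it has the law of $(G,\alpha_G)$.
- $Z=U$ if $X=x$, and $Z=*$ otherwise.
- $W=*$ with probability $1/2$. Otherwise $W$ is drawn from $P(B|A=U)$.
- $Y$ is drawn from $P(Y^\circ|A=U)$ if $X=x$ and $W=*$. Otherwise $Y$ is a fair sign.

Factoring the law of $(U,X)$ as $P(U)P(X|U)$ gives a causal model with the required independences, in which $U$ is an adjustment set. For $y=1$, its bridges are

$$f(j,s)=1+2\cdot1_{s=\alpha_j},\qquad g(j,s)=\frac{1+\beta_js}{2},\qquad f(*)=0,\qquad g(*)=\frac12,$$

and $P_x(y)=1/2+\tau/8$.

A record can be simulated from the three studies by first tossing coins for the events $X=x$ and $W=*$. If $X=x$, use $(Z,W)=(A,B)$ when $W\ne *$, and $(Z,Y)=(A,Y^\circ)$ when $W=*$. If $X\ne x$ and $W\ne *$, use $W=(G,X^\circ S_B)$. Every remaining entry is $*$ or a fair sign. Theorem 2 now applies, and $\rho(n,k-1)\ge c\rho(n,k)$. □

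The last theorem shows that, up to constants depending on the design, no identifying design on a chain is harder than the intermediary one.

**Theorem 5** (Chains). *Let $\mathbb D$ be any design on a chain.*

1. *If the overlap graph does not connect $X$ to $Y$, then $\tau$ is not identifiable.*
2. *If it connects them by a path with $p$ edges, then $\mathcal R_{\mathbb D}\le Cp^{3/2}\rho$.*
3. *If, in addition, for some $j$ every such path crosses the cut between $\{V_0,\dots,V_j\}$ and $\{V_{j+1},\dots,V_L\}$ at least three times, then $\mathcal R_{\mathbb D}\ge c\,|\mathbb D|^{-1/2}\rho$.*

*Proof.* (1) Take a symmetric chain of signs with consecutive correlations $1/2$. Negate every variable outside the component of $X$. Each study is either untouched or wholly negated, so its law is unchanged. But $\tau=2^{-L}$ changes sign.

(2) For $p=1$, use a sample mean. Otherwise apply Lemma 1 and Theorem 1, with $\rho(n,(p-1)k)\le\sqrt p\,\rho(n,k)$.

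(3) The hypothesis forces $1\le j\le L-2$. Let $\mathbf S_X$ and $\mathbf S_Y$ be the sets reachable from $X$ and from $Y$ without crossing the cut. No study meets both sets, since that would give a path crossing the cut once.

Given a block model, let the mediators in $\mathbf S_X$ equal $(G,X)$, and the other mediators before the cut equal $A$. Let the mediators in $\mathbf S_Y$ equal $(G,Y)$, and the other mediators after the cut equal $B$. Mediators on the same side determine each other, so this is a chain model with the same $\tau$.

Each study is a clique of the overlap graph. Its variables before the cut therefore lie all inside or all outside $\mathbf S_X$, and likewise for $\mathbf S_Y$ after the cut. So its records are a fixed function of $(X,B)$, of $(A,B)$, or of $(A,Y)$. Apply Theorem 2 with $|\mathbb D|n$ records. □

## 7 Conclusion

We determined how much data the intermediary formula (1) requires. Its primal and dual solutions are bounded (Sec. 3), and this alone gives error $O(\sqrt{k/(n\log k)})$, whatever the singular values (Thm. 1). The rate is optimal for that formula and for double proxies with bounded bridges (Thms. 2–4), and it is achievable for every identifying design on a chain (Thm. 5). We have not optimized the constants. Sharp rates remain open for mediators of very different sizes, for chain designs outside Theorem 5(3), and for general graphs.

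## A Proofs for Section 4.1

**Proof of Lemma 3** For real $\zeta>0$, we have $0<1-\sin\zeta/\zeta\le\min\{2,\zeta^2/6\}$. Also $\psi(0)>0$, and $s\psi(s)\to1/2$ as $s\to\infty$. Hence $c/(1+s)\le\psi(s)\le\min\{1,1/s\}$ for $s\ge0$, which is the first claim.

The Poisson factorial moments are

$$E(N)_j=(mr)^j,\qquad E[(N)_i(N)_j]=\sum_l\binom il\binom jl\,l!\,(mr)^{i+j-l}.$$

They give $E\hat\omega=\omega(r)$ and, with $s=kr$,

$$\operatorname{Var}\hat\omega=\sum_{l\ge1}\frac{(r/m)^l\,\omega^{(l)}(r)^2}{l!}=k^2\sum_{l\ge1}\frac{\kappa^l\,s^l\psi^{(l)}(s)^2}{l!}.\tag{7}$$

The sums converge absolutely because the $j$th Taylor coefficient of $\psi$ is at most $1/j!$ in absolute value. The variance is zero when $s=0$, so assume $s>0$.

The entire function $\Psi(\zeta)=\psi(\zeta^2)=(\zeta-\sin\zeta)/(2\zeta^3)$ satisfies

$$|\Psi'(\zeta)|\le Ce^{|\mathrm{Im}\,\zeta|}(1+|\zeta|)^{-3}.$$

For complex $t$, let $\zeta$ be a square root of $s+t\sqrt s$ with nonnegative real part. Then $|\zeta-\sqrt s|=|t|\sqrt s/|\zeta+\sqrt s|\le|t|$. Every $\zeta'$ on the segment from $\sqrt s$ to $\zeta$ thus has $|\mathrm{Im}\,\zeta'|\le|t|$ and $1+\sqrt s\le(1+|\zeta'|)(1+|t|)$. Integrating $\Psi'$ along the segment gives

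$$|\psi(s+t\sqrt s)-\psi(s)|\le\frac{C|t|(1+|t|)^3e^{|t|}}{(1+\sqrt s)^3}\le Ce^{2|t|}\psi(s)^{3/2}.$$

Cauchy's estimate on $|t|=l/2$ yields $s^{l/2}|\psi^{(l)}(s)|\le C(2e)^l\psi(s)^{3/2}$. Since $4e^2<30$, Eq. (7) is at most

$$Ck^2\psi(s)^3\,\kappa e^{30\kappa}=Ce^{30\kappa}\omega(r)^3/m.\qquad□$$

**Proof of Lemma 4** Unbiasedness follows from independence of the factors.

Let $D=Ce^{30\kappa}\ge1$ be the factor in Lemma 3, and let $F=(1+\kappa)(1+D\kappa)\le e^{C\kappa}$. Define

$$\mathcal E_t=E\sum_ar_az_t(a)^2,\qquad \mathcal V_t=\sup\big\{\operatorname{Var}(p^\top z_t):\ |p_a|\le r_a\text{ for all }a\big\},$$

where $p$ ranges over deterministic vectors.

Consider a step $z_{t+1}=\hat\Omega_1z'$ with $z'=\hat Mz_t$. Steps from rows to columns are symmetric. For a fresh record, let $\sigma_i=E[1_{I=i,J\ne0}\,z_t(J)^2]$. Then $\sum_i\sigma_i\le\mathcal E_t$. Splitting into squared conditional mean and conditional variance gives $Ez'(i)^2\le(r_i+1/m)\sigma_i$. Since $r_i\omega_i\le1$ and $\omega_i\le k$,

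$$\sum_ir_i\omega_i^2\,Ez'(i)^2\le(1+\kappa)\mathcal E_t.\tag{8}$$

As $E\hat\omega_i^2\le(1+D\kappa)\omega_i^2$, we obtain $\mathcal E_{t+1}\le F\mathcal E_t$.

The law of total variance splits $\operatorname{Var}(p^\top z_{t+1})$ into three parts.

- The independent weights contribute $\sum_ip_i^2\operatorname{Var}(\hat\omega_i)Ez'(i)^2\le D(1+\kappa)\mathcal E_t/m$, by Lemma 3 and Eq. (8).
- The matrix $\hat M$ contributes at most $\mathcal E_t/m$, because $|\omega_ip_i|\le1$.
- The vector $z_t$ contributes at most $\mathcal V_t$, because $|(M^\top\Omega_1p)_j|\le r_j$.

Hence $\mathcal V_{t+1}\le\mathcal V_t+2DF\mathcal E_t/m$.

The first step obeys the same bounds with $z'=\hat v$, $\sigma_i=P(I=i,J=0)$, $\mathcal E_0=1$ and $\mathcal V_0=0$. Finally, $|u_j|\le r_j$, so

$$\operatorname{Var}\hat\mu_\ell\le\mathcal E_{\ell-1}/m+\mathcal V_{\ell-1}\le2\ell DF^{\ell-1}/m.\qquad□$$

## B Proofs for Section 4.2

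**Proof of Lemma 5** Fix $t$ and let $D_s=\Phi^{t-s}\epsilon_s$. We apply Rosenthal's inequality to each coordinate of $w_t=\sum_sD_s$ and sum with weights $\pi_a$. There are two terms to bound.

*Conditional variances.* Let $O$ be the matrix of $\Phi^{t-s}$ in the orthonormal basis of rescaled coordinate vectors. Put $\chi(b)=E_{s-1}\zeta_s(b)^2/\pi_b$. Since $\zeta_s$ has at most two nonzero entries,

$$E_{s-1}D_s(a)^2\le\frac{2\eta^2}{\pi_a}\sum_bO_{ab}^2\,\chi(b).$$

Because $\|O\|\le2$, the matrix $(O_{ab}^2)$ has row and column sums at most $4$. Its Euclidean operator norm is therefore at most $4$. By Eq. (4), $\chi(b)^2\le kE_{s-1}\zeta_s(b)^4$. Using $1/\pi_a\le k$, we get

$$E\sum_a\pi_a\big(E_{s-1}D_s(a)^2\big)^2\le64\eta^4k\,E\sum_b\chi(b)^2\le64h^2q_{s-1}.$$

By Minkowski's inequality, the first Rosenthal term is at most $C(h\sum_{s<t}\sqrt{q_s})^2$.

*Fourth moments.* Centering costs at most a factor $16$, so

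$$E\|D_s\|_4^4\le16E\|\Phi^{t-s}\Delta_s\|_4^4\le256k\,E\|\Delta_s\|_2^4\le512k^3\eta^4q_{s-1}\le512hq_{s-1}.$$

The last step uses $k^3\eta^4=kh^2\le h$. □

**Proof of Lemma 6** For real $z,p$ and $\delta\ge0$, convexity of the fourth power gives

$$(z+\delta z^3-p)^2\ge(z-p)^2+2\delta z^3(z-p)\ge(z-p)^2+\tfrac\delta2(z^4-p^4).$$

Apply this coordinatewise with $z=z_t$, $p=z^*+w_t$ and $\delta=\delta_t$. By step 3 of Algorithm 1 and $w_t=\Phi w_{t-1}+\epsilon_t$, the noise cancels:

$$z_t+\delta_tz_t^3-z^*-w_t=\Phi e_{t-1}.$$

Therefore

$$\|e_t\|_2^2+\tfrac{\delta_t}2\|z_t\|_4^4\le(1+\eta^2)\|e_{t-1}\|_2^2+4\delta_t\big(\|z^*\|_4^4+\|w_t\|_4^4\big).$$

Multiply by $(1+\eta^2)^{-t}\in[1/e,1]$, sum over $t$, and take expectations. Let $\mathcal B=\sum_{t=0}^T\delta_tq_t$, which is finite because the iterates are deterministically bounded. Since $e_0=-z^*$ and $\sum_{t\ge0}\delta_t\le2$,

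$$E\|e_T\|_2^2+\mathcal B\le C+C\sum_t\delta_tE\|w_t\|_4^4.\tag{9}$$

Now $\delta_t=\delta_se^{-\lambda h(t-s)}$. Summing a geometric series gives

$$\sum_t\delta_t\,h\sum_{s<t}q_s\le\mathcal B/\lambda.$$

Young's convolution inequality gives

$$\sum_t\delta_t\Big(h\sum_{s<t}\sqrt{q_s}\Big)^2=\sum_t\Big(h\sum_{s<t}e^{-\lambda h(t-s)/2}\sqrt{\delta_sq_s}\Big)^2\le\frac{4\mathcal B}{\lambda^2}.$$

By Lemma 5, the right side of Eq. (9) is at most $C+C\mathcal B/\lambda$, with $C$ independent of $\lambda$. Taking $\lambda\ge2C$ completes the proof. □
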